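# A Short Proof of Fast Convergence of Natural Gradient Descent for Overparameterized Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural gradient descent fits the training data of a wide two-layer ReLU network at a linear rate that depends only on the step size. This theorem of Zhang, Martens and Grosse was proved by combining matrix concentration at initialization with a perturbation analysis of the Jacobian. In this work, we give a proof that needs neither. It rests on two observations: (1) the residual evolves only through products $J(w')J(w)^\top$ of Jacobians taken at two points, and (2) because the derivative of the ReLU is monotone, each entry of such a product lies between two fixed averages of independent bounded variables. Markov's inequality is the only tail bound required. The proof allows every step size in $(0,1)$, has explicit constants, and improves the dependence of the width on the failure probability from $\delta^{-3}$ to $\delta^{-1}$. We also recover the original convergence theorem for general architectures, with a larger range of step sizes.

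## 1 Introduction

Natural gradient descent (NGD) preconditions the gradient with the Fisher information matrix [Amari, 1998], and for the squared error it agrees with the Gauss-Newton method [Martens, 2014]. Its steps are expensive, so its appeal depends on needing few of them. Zhang, Martens and Grosse [2019], henceforth ZMG, proved that few steps do suffice for two-layer ReLU networks. Suppose there are $n$ training cases, the weights are initialized at scale $\nu$, and the limiting Gram matrix has smallest eigenvalue $\lambda_0$. Their main result (Theorem 3 there) says that at width $\Omega(n^4/(\nu^2\lambda_0^4\delta^3))$, with probability at least $1-\delta$, the loss after $k$ steps of constant size $\eta$ is at most $(1-\eta)^k$ times its initial value.

How much machinery does this statement need? The original proof first applies the matrix Chernoff bound to the initial Gram matrix. It then shows that the Jacobian stays near its initial value, by using order statistics of the pre-activations to count the units that can change sign. Finally, three lemmas reconcile the decay of the loss with the confinement of the weights. There are two probabilistic stages because the Jacobian is a large random matrix that is compared with its own initial value, which must then be analyzed in turn.

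In this work, we study the $n\times n$ *cross Gram matrix* $J(w')J(w)^\top$ instead. It determines the change of the residual exactly, and it can be compared directly with the deterministic limiting Gram matrix. Our contributions are the following:

- We show that one monotonicity inequality controls all cross Gram matrices near the initialization (Lemma 1). This replaces both the matrix concentration step and the Jacobian perturbation step.
- We deduce the main theorem of ZMG, with a weaker requirement on the width (Theorem 2). Their theorem for general architectures follows from the same induction (Corollary 1).
- We note that the argument applies, with the same constants, to convex nondecreasing 1-Lipschitz activations that vanish at zero.

Appendices A and B contain the entire proof, which quotes no result about random matrices or neural networks.

## 2 Related Works

Most convergence proofs for wide networks follow the plan of Du et al. [2019] for gradient descent: the Gram matrix concentrates at initialization around the neural tangent kernel [Jacot et al., 2018], and a second argument shows that it changes little afterwards. The recent formalization by Zhu [2026] for smooth activations is still divided in this way. From Du et al. we take the idea of measuring movement unit by unit, the use of the bounded Gaussian density, and the proof that $\lambda_0>0$. The order statistics argument used by ZMG appears in Oymak and Soltanolkotabi [2019b].

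Several papers analyze second-order methods along the same lines. Cai et al. [2019] proved quadratic convergence for smooth activations. Van den Brand et al. [2021] extended their analysis to an approximate Gauss-Newton method on ReLU networks, which halves the residual at each step. Xu et al. [2024] treated physics-informed networks with any step size in $(0,1)$, using one lemma for the initial Gram matrix and another for the stability of the Jacobian under unit-wise perturbations. To our knowledge, previous analyses of NGD on such networks all keep these two estimates separate. We remove that division, but do not improve the factor $n^4/\lambda_0^4$ in the width.

The closest precedent for our point of view is Su and Yang [2019]. They bound the residual of gradient descent entrywise, using asymmetric kernels formed from two consecutive iterates, and control those kernels through the sparsity of sign changes. We use an exact identity and control the kernels by bracketing. Bracketing is the classical device behind the Glivenko-Cantelli theorem [van der Vaart, 1998, Chapter 19].

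The deterministic part of our argument is of a standard kind. Newton's method with a pseudoinverse goes back to Ben-Israel [1966], and Polyak and Tremba [2017] analyze underdetermined Newton methods in arbitrary norms. Measuring nonlinearity in the output space is the affine contravariant approach of Deuflhard [2004]. Oymak and Soltanolkotabi [2019a] track the residual and the distance travelled together, as we do. What we add is the observation that, for two-layer networks, a single bracketing estimate verifies all the hypotheses on the Jacobian.

## 3 Convergence Analysis of Natural Gradient Descent

We start with an arbitrary network with parameters $\theta\in\mathbb R^p$. Let $u(\theta)\in\mathbb R^n$ collect its outputs on the training inputs, let $y\in\mathbb R^n$ collect the targets, and let $e(\theta)=u(\theta)-y$ be the residual. The loss is $\|e(\theta)\|_2^2/(2n)$. The only property we need of the Jacobian $J(\theta)\in\mathbb R^{n\times p}$ is

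$$
u(\theta')-u(\theta)=\int_0^1 J\big(\theta+s(\theta'-\theta)\big)\,(\theta'-\theta)\,ds. \tag{1}
$$

This identity also underlies the proof of ZMG. It holds for continuously differentiable networks and for the ReLU networks of Section 4.

When the Gram matrix $G=JJ^\top$ is invertible, write $J^\dagger=J^\top G^{-1}$. NGD is the iteration

$$
\theta(k+1)=\theta(k)-\eta\,J(k)^\dagger e(k), \tag{2}
$$

where an integer argument $k$ means evaluation at $\theta(k)$.

Two things could go wrong: the iterates could leave the region that we control, or a step computed from one Jacobian could be unsuitable for the Jacobians met along the way. We impose one condition against each. Fix any norm $\|\cdot\|_*$ on $\mathbb R^p$, and let $\mathcal B=\{\theta:\|\theta-\theta(0)\|_*\le\rho\}$.

**Condition 1 (Short steps).** There is a constant $L$ with $2L\|e(0)\|_2\le\rho$ such that, for all $\theta\in\mathcal B$, the matrix $G(\theta)$ is invertible and $\|J(\theta)^\dagger v\|_*\le L\|v\|_2$ for all $v\in\mathbb R^n$.

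**Condition 2 (Shared right inverses).** There is a constant $0\le C<\frac12$ such that $\|J(\theta')J(\theta)^\dagger-I\|_2\le C$ for all $\theta,\theta'\in\mathcal B$, where $\|\cdot\|_2$ is the spectral norm.

**Theorem 1 (Natural gradient descent).** *Under Conditions 1 and 2, if $0<\eta\le\frac{1-2C}{(1-C)^2}$, then the iterates (2) are well defined, remain in $\mathcal B$, and satisfy*

$$
\|u(k)-y\|_2^2\le(1-\eta)^k\,\|u(0)-y\|_2^2\qquad\text{for all }k\ge0. \tag{3}
$$

**Proof Sketch.** *Put $q=\sqrt{1-\eta}$. After $k$ steps, the residual is at most $q^k$ times its initial size, and at least a fraction $q^k$ of the radius is unused. Condition 1 carries the second statement to the next step, and Condition 2 then carries the first.* The complete induction is in Appendix A.

The Euclidean norm gives the general theorem of ZMG.

**Corollary 1 (ZMG, Theorem 1).** *Suppose that $\sigma=\sqrt{\lambda_{\min}(G(0))}>0$, and that for some $0\le C<\frac12$ we have $\|J(\theta)-J(0)\|_2\le C\sigma/3$ whenever $\|\theta-\theta(0)\|_2\le3\|e(0)\|_2/\sigma$. Then (3) holds for $0<\eta\le\frac{1-2C}{(1-C)^2}$, and in particular on the original range $0<\eta\le\frac{1-2C}{(1+C)^2}$.*

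**Remark 1.** Condition 2 can be checked without estimating $J(\theta)-J(0)$, because

$$
J(\theta')J(\theta)^\dagger-I=\big(J(\theta')J(\theta)^\top-G(\theta)\big)\,G(\theta)^{-1}. \tag{4}
$$

It is enough that all cross Gram matrices over $\mathcal B$ be close to one positive definite matrix. We take this route for ReLU networks, so the hypotheses of Corollary 1 never have to be verified for them.

## 4 Optimizing Overparameterized Neural Networks

We now apply Theorem 1 to randomly initialized two-layer networks.

### 4.1 Notation

We write $\|\cdot\|_F$ for the Frobenius norm. The ReLU is $\phi(z)=\max(z,0)$, and $\phi'(z)=\mathbb I\{z\ge0\}$. For $w=(w_1,\dots,w_m)$ with $w_r\in\mathbb R^d$, we choose the norm $\|w\|_*=\max_r\|w_r\|_2$. Thus $\mathcal B$ consists of the weights for which no unit has moved farther than $\rho$.

### 4.2 Problem Setup

As in ZMG, the outputs on the inputs $x_1,\dots,x_n\in\mathbb R^d$ are

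$$
u_i(w)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\phi(w_r^\top x_i).
$$

The initial weights $w_r(0)\sim\mathcal N(0,\nu^2I)$ and the uniform signs $a_r\in\{-1,+1\}$ are all independent, and only $\theta=w$ is trained. The block of $J(w)$ belonging to case $i$ and unit $r$ is $a_r\phi'(w_r^\top x_i)x_i^\top/\sqrt m$. Identity (1) holds because $\phi(z+h)-\phi(z)=h\int_0^1\phi'(z+sh)\,ds$ for all real $z$ and $h$.

**Assumption 1.** The inputs are unit vectors, no two of them are parallel, and $|y_i|\le Y$ for every $i$.

**Definition 1 (Limiting Gram matrix).** With $\xi\sim\mathcal N(0,\nu^2I)$, let

$$
G^\infty_{ij}=x_i^\top x_j\;\mathbb E\big[\phi'(\xi^\top x_i)\,\phi'(\xi^\top x_j)\big],\qquad \lambda_0=\lambda_{\min}(G^\infty).
$$

Clearly $\lambda_0\le G^\infty_{11}\le1$. Assumption 1 implies $\lambda_0>0$ [Du et al., 2019], so the width required below is finite. We recall the short argument in Appendix B.2.

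### 4.3 Exact Natural Gradient Descent

We can now state the main result.

**Theorem 2 (Natural gradient descent for overparameterized networks).** *Let Assumption 1 hold, let $\nu>0$ and $\eta,\delta\in(0,1)$, and suppose that*

$$
m\;\ge\;\frac{675\,(Y^2+\nu^2)}{1-\eta}\cdot\frac{n^4}{\nu^2\lambda_0^4\,\delta}. \tag{5}
$$

*Then, with probability at least $1-\delta$, all NGD iterates are well defined and*

$$
\|u(k)-y\|_2^2\le(1-\eta)^k\,\|u(0)-y\|_2^2\qquad\text{for all }k\ge0.
$$

Since $\delta^{-1}\le\delta^{-3}$, this contains Theorem 3 of ZMG. The proof, in Appendix B.1, shows that every cross Gram matrix over $\mathcal B$ is within $\sqrt{1-\eta}\,\lambda_0/5$ of $G^\infty$, and reads off both conditions from this.

**Remark 2.** The first factor in (5) makes explicit what the asymptotic notation of ZMG treats as constant. They assume $Y=O(1)$. They use $\nu=O(1)$ when they bound the expected squared initial residual by $O(n)$. Their step size is below $1$ by a margin that shrinks as the width grows. The last two restrictions cannot be dropped from their statement (Appendix C.1).

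**Remark 3.** If Hoeffding's inequality is used in place of Markov's, the factor $1/\delta$ in (5) becomes $O(\log(6n^2/\delta))$ (Appendix C.2).

### 4.4 Other Activation Functions

Let $\phi(z)=\int_0^z\phi'(t)\,dt$ for any nondecreasing $\phi':\mathbb R\to[0,1]$. Examples are the leaky ReLU and the softplus shifted to vanish at zero. Then (1) holds, $|\phi(z)|\le|z|$, and

$$
\int_{\mathbb R}|\phi'(z\pm\rho)-\phi'(z)|\,dz=\rho\,\big(\phi'(+\infty)-\phi'(-\infty)\big)\le\rho.
$$

Appendix B.1 uses nothing else about the activation. Hence Theorem 2 holds unchanged for such $\phi$, provided that the corresponding $\lambda_0$ is positive.

## 5 Conclusion

We have proved the linear convergence of NGD on wide two-layer ReLU networks from one induction and one bracketing estimate. The simplification comes from multiplying two Jacobians before estimating anything. In the product the output signs cancel, and what remains is monotone in the pre-activations. We have not revisited the other results of ZMG, on general losses, K-FAC, the size of $\lambda_0$ and generalization.

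## A Proofs for Section 3

### A.1 Proof of Theorem 1

The assumption on the step size gives $\eta\le1$. Put $q=\sqrt{1-\eta}$. Then $\eta=(1+q)(1-q)\le2(1-q)$, and

$$
(1-\eta+\eta C)^2=q^2-\eta\big[1-2C-\eta(1-C)^2\big]\le q^2. \tag{6}
$$

We show by induction that

$$
\|\theta(k)-\theta(0)\|_*\le(1-q^k)\rho\qquad\text{and}\qquad\|e(k)\|_2\le q^k\|e(0)\|_2.
$$

Both hold for $k=0$. Suppose they hold for $k$. By Condition 1 the next step is defined, and

$$
\|\theta(k+1)-\theta(k)\|_*\le\eta Lq^k\|e(0)\|_2\le(q^k-q^{k+1})\rho.
$$

This gives the first inequality for $k+1$. In particular, the segment $\theta_s=(1-s)\theta(k)+s\theta(k+1)$, $0\le s\le1$, lies in $\mathcal B$. By (1) and (2),

$$
e(k+1)=(1-\eta)\,e(k)-\eta\int_0^1\big(J(\theta_s)J(k)^\dagger-I\big)\,e(k)\,ds.
$$

Condition 2 and (6) now give $\|e(k+1)\|_2\le(1-\eta+\eta C)\|e(k)\|_2\le q\|e(k)\|_2$. ∎

### A.2 Proof of Corollary 1

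Take the Euclidean norm and $\rho=3\|e(0)\|_2/\sigma$. For $\theta\in\mathcal B$ and $v\in\mathbb R^n$ we have $\|J(\theta)^\top v\|_2\ge(\sigma-C\sigma/3)\|v\|_2\ge\frac23\sigma\|v\|_2$. So Condition 1 holds with $L=3/(2\sigma)$. Condition 2 holds because

$$
\|J(\theta')J(\theta)^\dagger-I\|_2=\|(J(\theta')-J(\theta))J(\theta)^\dagger\|_2\le\tfrac23C\sigma L=C.\qquad∎
$$

## B Proofs for Section 4

### B.1 Proof of Theorem 2

All that we need to know about the Jacobian is contained in the following lemma, which we prove after deducing the theorem.

**Lemma 1 (Bracketing).** *For each fixed $\rho>0$ there is a random variable $Z\ge0$ with $\mathbb E Z^2\le n^2/(2m)$ such that*

$$
\|J(w')J(w)^\top-G^\infty\|_2\le Z+n\rho/\nu\qquad\text{for all }w,w'\in\mathcal B.
$$

Set

$$
q=\sqrt{1-\eta},\qquad \epsilon=\frac{q\lambda_0}{10},\qquad \rho=\frac{\nu\epsilon}{n},\qquad L=\frac{5}{4\lambda_0}\sqrt{\frac nm},
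$$

and consider the event

$$
Z\le\epsilon\qquad\text{and}\qquad 2L\|e(0)\|_2\le\rho. \tag{7}
$$

The signs $a_r$ are independent and centered, and $|\phi(z)|\le|z|$, so $\mathbb E\|e(0)\|_2^2\le n(Y^2+\nu^2)$. By Markov's inequality, (7) fails with probability at most

$$
\frac{n^2}{2m\epsilon^2}+\frac{4L^2n(Y^2+\nu^2)}{\rho^2}
=\frac{50\,n^2}{q^2\lambda_0^2\,m}+\frac{625\,(Y^2+\nu^2)\,n^4}{q^2\nu^2\lambda_0^4\,m}\le\delta,
$$

where the last step uses (5) and $\lambda_0\le1$.

Assume (7). By Lemma 1, every cross Gram matrix over $\mathcal B$ is within $2\epsilon\le\lambda_0/5$ of $G^\infty$. This includes $G(w)$, which is therefore invertible with $\|G(w)^{-1}\|_2\le5/(4\lambda_0)$. Given $v\in\mathbb R^n$, put $\alpha=G(w)^{-1}v$. Then

$$
\|J(w)^\dagger v\|_*=\max_r\frac1{\sqrt m}\Big\|\sum_{i=1}^n\alpha_i\,\phi'(w_r^\top x_i)\,x_i\Big\|_2\le\sqrt{\frac nm}\,\|\alpha\|_2\le L\|v\|_2,
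$$

which together with (7) is Condition 1. By (4), Condition 2 holds with $C=4\epsilon\cdot5/(4\lambda_0)=q/2<\frac12$. Finally,

$$
\frac{1-2C}{(1-C)^2}=1-\frac{C^2}{(1-C)^2}\ge1-4C^2=\eta,
$$

so Theorem 1 applies. ∎

*Proof of Lemma 1.* Let $g_{ir}=w_r(0)^\top x_i\sim\mathcal N(0,\nu^2)$, and for $t\in\mathbb R$ define

$$
A_{ij}(t)=\frac1m\sum_{r=1}^m\phi'(g_{ir}+t)\,\phi'(g_{jr}+t),\qquad p_{ij}(t)=\mathbb E A_{ij}(t).
$$

Since $a_r^2=1$, the $(i,j)$ entry of $J(w')J(w)^\top-G^\infty$ equals $x_i^\top x_j\,(M_{ij}-p_{ij}(0))$, where

$$
M_{ij}=\frac1m\sum_{r=1}^m\phi'(x_i^\top w'_r)\,\phi'(x_j^\top w_r).
$$

On $\mathcal B$, every pre-activation is within $\rho$ of its initial value. As $\phi'$ is nonnegative and nondecreasing,

$$
A_{ij}(-\rho)\le M_{ij}\le A_{ij}(\rho). \tag{8}
$$

The two brackets do not depend on $w$ or $w'$, so it remains to bound their means and variances.

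The function $|\phi'(z\pm\rho)-\phi'(z)|$ has integral at most $\rho$ (for the ReLU it is the indicator of an interval of length $\rho$). The density of $g_{ir}$ is at most $1/(2\nu)$. Hence $\mathbb E|\phi'(g_{ir}\pm\rho)-\phi'(g_{ir})|\le\rho/(2\nu)$. Changing one factor at a time gives $|p_{ij}(\pm\rho)-p_{ij}(0)|\le\rho/\nu$, and so (8) yields

$$
|M_{ij}-p_{ij}(0)|\le D_{ij}+\rho/\nu,\qquad\text{where }D_{ij}=\max_{t=\pm\rho}|A_{ij}(t)-p_{ij}(t)|.
$$

Since $|x_i^\top x_j|\le1$ and the Frobenius norm dominates the spectral norm, the claimed inequality holds with $Z=\|D\|_F$. Each $A_{ij}(t)$ is an average of $m$ independent variables in $[0,1]$, so its variance is at most $1/(4m)$. Therefore $\mathbb E D_{ij}^2\le1/(2m)$ and $\mathbb E Z^2\le n^2/(2m)$. ∎

### B.2 Positive Definiteness of $G^\infty$

This is the argument of Du et al. [2019]. We have $v^\top G^\infty v=\mathbb E\|F(\xi)\|_2^2$ for $F(\xi)=\sum_jv_j\phi'(\xi^\top x_j)x_j$. Suppose $v_i\ne0$. The hyperplanes $x_j^\perp$ are distinct, so some point lies on $x_i^\perp$ and on no other. Near that point, $F$ is constant on each side of $x_i^\perp$, and the two values differ by $v_ix_i\ne0$. Thus $F$ is nonzero on a nonempty open set, and $v^\top G^\infty v>0$. ∎

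## C Further Analysis of the Width

Nothing in this appendix is needed for Theorems 1 and 2.

### C.1 Dependence on the Initialization Scale and the Step Size

If the constant in $m=\Omega(n^4/(\nu^2\lambda_0^4\delta^3))$ were independent of $\nu$, then large $\nu$ would permit $m=1$. For $n>d$ the Gram matrix would be singular, and (2) would be undefined.

For the step size, take $n=d=1$, $x_1=1$, $y_1=0$ and $\nu=1$. Then $G(0)\le1$ is the fraction of active units, meaning those with $w_r(0)\ge0$. Only these move in the first step, each by $-\eta a_re(0)/(G(0)\sqrt m)$. From $\phi(z)=z+\phi(-z)$ we get

$$
e(1)=(1-\eta)\,e(0)+\frac1{\sqrt m}\sum_{r\text{ active}}a_r\,\phi(-w_r(1)).
$$

Every nonzero term of the sum has the sign of $e(0)$. With probability tending to one as $m\to\infty$, we have $|e(0)|>m^{-1/4}$ by the central limit theorem, and both signs $a_r$ occur among the units with $0\le w_r(0)\le m^{-3/4}$. On this event, a step with $\eta=1$ makes some active weight negative, so $e(1)\ne0$ and (3) fails. By continuity, (3) also fails for all $\eta$ sufficiently close to $1$. Hence $\eta=1$ must be excluded, and no width threshold works for all $\eta\in(0,1)$.

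### C.2 Logarithmic Dependence on the Failure Probability

Let $\ell=\log(6n^2/\delta)$. We claim that (5) may be replaced by

$$
m\ge\frac{625\,(Y+\nu\sqrt{2\ell})^2}{1-\eta}\cdot\frac{n^4}{\nu^2\lambda_0^4}.
$$

Only the probability of (7) needs a new estimate. An average of $m$ independent variables in $[0,1]$ deviates from its mean by more than $t$ with probability at most $2\exp(-2mt^2)$ [Hoeffding, 1963]. Since $2m\epsilon^2/n^2\ge\ell$, all $D_{ij}$ are at most $\epsilon/n$, and hence $Z\le\epsilon$, except with probability $4n^2\exp(-\ell)$.

Next, for $g\sim\mathcal N(0,\nu^2)$,

$$
\mathbb E\exp(tu_i(0))=\big(\mathbb E\cosh(t\phi(g)/\sqrt m)\big)^m\le\big(\mathbb E\cosh(tg/\sqrt m)\big)^m=\exp(t^2\nu^2/2).
$$

So all $|u_i(0)|$ are at most $\nu\sqrt{2\ell}$, except with probability $2n\exp(-\ell)$. In that case $\|e(0)\|_2^2\le n(Y+\nu\sqrt{2\ell})^2$, which gives $2L\|e(0)\|_2\le\rho$. The two failure probabilities sum to at most $\delta$. ∎
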